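# Concave programming without optimal DH-points

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuy's theorem on the existence of an optimal DH-point under infinitely many reverse convex constraints is shown to be false. For continuous data on $\mathbb R^n$ and a quasiconcave objective, its conclusion holds for almost every common right-hand side if $n\le3$ and the constraints are concave with uniformly Lipschitz gradients. It can fail for a whole interval of right-hand sides with concave quadratic constraints in $\mathbb R^4$, and with nonsmooth concave constraints in $\mathbb R^2$.

**Keywords** DH-point · General concave programming · Semi-infinite programming · Sard's theorem · Nikodym set

**AMS Subject Classification** 90C26 · 90C34 · 90C31 · 28A75

## 1 Introduction

In their work on the Steiner ratio, Du and Hwang [4] showed that the maximum of finitely many concave functions attains its minimum over a polytope at a point where the set of active functions and active facets is maximal. Such a point is called a DH-point. Du and Pardalos [5] gave a version for compact families. Tuy [11] derived the finite case from a property of extreme points and then stated the following extension (Theorem 3 in [11]):

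*Let $C\subset\mathbb R^n$ be compact and convex, $D$ a compact metric space, and $f(x)$, $g(x,y)$ continuous functions, quasiconcave in $x$. If the problem*
$$\min\{f(x)\mid g(x,y)\le 0\ \ \forall y\in D,\ x\in C\}$$
*is feasible, then one of its optimal solutions is a DH-point of the feasible set.*

This statement fails even for a linear problem in one variable. Such a failure may disappear when the right-hand side $0$ is replaced by a generic number $t$, so one may ask whether the statement holds for almost every $t$. This note answers the question for the six classes of data below, all functions being defined and continuous on the whole space. Each entry gives the dimensions in which the answer is always yes. In every other dimension we construct a problem for which the statement fails at every $t\in[0,1]$.

| constraints $g(\cdot,y)$ | $f$ concave | $f$ quasiconcave |
|---|---|---|
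| concave, uniformly Lipschitz gradients | all $n$ | $n\le3$ |
| concave | all $n$ | $n=1$ |
| quasiconcave | $n=1$ | $n=1$ |

The main results are the first two entries of the last column. The closest earlier results on generic right-hand sides are Clarke's theorem on calmness [3] and the constraint qualifications obtained from Sard's theorem for sufficiently smooth or definable data [1,2]. Clarke's argument adapts to concave objectives. It does not cover quasiconcave ones, and Sard's theorem is false for $C^2$ functions on $\mathbb R^3$ [12]. The threshold between dimensions three and four recalls Ferry's theorem on distance functions [6], from which we borrow a lemma.

In Sect. 2 we define exceptional levels and settle the elementary entries of the table. In Sect. 3 we prove the positive result for $n\le3$, and in Sect. 4 we show that it fails for $n=4$. Sect. 5 contains the planar example. We use basic facts on faces of convex sets and Lebesgue's theorem on the differentiability of monotone functions.

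## 2 DH-points and exceptional levels

Throughout, $C\subset\mathbb R^n$ is a nonempty compact convex set and $D$ is a nonempty compact metric space. The functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times D\to\mathbb R$ are continuous, and quasiconcave in $x$. We write $s_\pm=\max\{\pm s,0\}$, and "null" means of Lebesgue measure zero. Put $G(x)=\max_{y\in D}g(x,y)$ and consider
$$\min\{f(x)\mid x\in K_t\},\qquad K_t=\{x\in C\mid G(x)\le t\}.\tag{$P_t$}$$

Let $S(x)$ be the smallest face of $C$ containing $x$, and let $M_t(x)=\{y\mid g(x,y)=t\}$. For $x,x'\in K_t$ write
$$x\preceq x'\iff x'\in S(x)\ \text{ and }\ M_t(x)\subset M_t(x').$$
A point $x\in K_t$ is a *DH-point* if $x\preceq x'$ implies $x'\preceq x$. This is the definition of [11], applied to $g-t$. A level $t$ is *exceptional* if $K_t\ne\emptyset$ and no optimal solution of $(P_t)$ is a DH-point. The set of exceptional levels is denoted by $E$.

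**Example 1** Let $C=[-1,1]$, $D=[0,1]$, $g(x,y)=2xy-y^2$ and $f(x)=-x$. Then $K_0=[-1,0]$, and $M_0(x)=\{0\}$ for every $x\in K_0$. The only optimal solution is $0$. It is not a DH-point, since $-1$ has the same active set and lies on a smaller face. Thus $0\in E$, contrary to Theorem 3 of [11].

*Remark 1* The proof in [11] adjoins the objective to the constraints under a new index and finds a maximal point for the enlarged system. Example 1 shows that maximality can be lost when this index is removed. The example does not affect the finite case, or the minimax statement in Corollary 4 of [11].

The next lemma is the Zorn argument of [11].

**Lemma 1** *For every $x\in K_t$ there is a DH-point $\hat x\succeq x$. For any $\hat x\succeq x$, the point $x^\lambda=x+\lambda(x-\hat x)$ belongs to $C$ for all small $\lambda>0$.*

*Proof* The sets $\{x''\in K_t\mid x''\succeq x'\}$ are nonempty and compact, and they are nested as $x'$ runs through a chain. So chains have upper bounds and Zorn's lemma applies. The second assertion holds because $x\in\operatorname{ri}S(x)$ and $\hat x\in S(x)$. □

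**Proposition 1** *(i) If $n=1$, then $E$ is countable. (ii) If $f$ and all $g(\cdot,y)$ are concave, then $E$ is null.*

*Proof* (i) Let $t\in E$. One of the points $\min K_t$, $\max K_t$ is optimal, say $b(t)=\max K_t$. Lemma 1 gives $\hat x\succeq b(t)$ with $\hat x<b(t)$, and $b(t)$ is interior to $C$. Hence there is some $y\in M_t(b(t))$. By quasiconcavity $g(\cdot,y)\ge t$ on $[\hat x,b(t)]$, so $b(s)<\hat x$ whenever $s<t$ and $K_s\neq\emptyset$. Thus $t$ is the least feasible level or a jump of the monotone function $b$.

(ii) Let $\nu(t)$ be the optimal value, a nonincreasing function of $t$. For $t\in E$ take an optimal $x$ and a DH-point $\hat x\succeq x$. Then $\delta=f(\hat x)-f(x)>0$.

Given $\varepsilon>0$, the compact set $Y=\{y\mid g(x,y)-g(\hat x,y)\ge\varepsilon\}$ misses $M_t(x)$. So $g(x^\lambda,\cdot)\le t$ on $Y$ for small $\lambda$. Outside $Y$, concavity gives $g(x^\lambda,y)\le t+\varepsilon\lambda$. Therefore
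$$\nu(t+\varepsilon\lambda)\le f(x^\lambda)\le\nu(t)-\lambda\delta$$
for small $\lambda>0$. Since $\varepsilon$ is arbitrary, $\nu$ has no finite derivative at $t$, and Lebesgue's theorem applies. □

**Example 2** Write $x=(\xi,z)$, and let $C=[-2,2]^2$, $D=[-2,2]$,
$$f(x)=-3\xi-z,\qquad g(x,y)=y+\min\{2(\xi-y),\ \tfrac12(z-y)_+\}.$$
These constraints are quasiconcave. Let $t\in[0,1]$. Each point $(t,z)\in C$ with $z\le t$ is feasible and has active set $\{t\}$. Comparison with $(t,-2)$ shows that $(t,t)$ is not a DH-point.

Any other point of $C$ with $3\xi+z\ge4t$ is infeasible. Indeed, if $\xi>t$, the constraint $y=\xi$ is violated. Otherwise $2t-z<2\xi-t$, and every $y$ strictly between these numbers gives a violated constraint. So $(t,t)$ is the only optimal solution, and $E\supset[0,1]$.

Every example extends to higher dimensions by multiplying $C$ by a cube and letting the data ignore the new variables.

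## 3 Smooth constraints — case $n\le3$

In this section we assume that

(∗) each $g(\cdot,y)$ is concave and differentiable, and its gradient is Lipschitz with a constant $L>0$ independent of $y$.

**Theorem 1** *If $n\le3$ and (∗) holds, there is a null set $N$, depending only on $C$ and $g$, such that $E\subset N$ for every continuous quasiconcave $f:\mathbb R^n\to\mathbb R$.*

Let $h_t(c)=\max\{\langle c,x\rangle\mid x\in K_t\}$. We take for $N$ the set of levels $t$ for which there are a unit vector $c$ and points $x\preceq\hat x$ of $K_t$ with
$$\langle c,\hat x\rangle<\langle c,x\rangle=h_t(c).\tag{1}$$

**Lemma 2** *$E\subset N$.*

*Proof* Let $t\in E$ and let $x^*$ be optimal. The open convex set $\{f>f(x^*)\}$ is nonempty by Lemma 1. So there is a unit vector $c$ with $\langle c,\cdot\rangle<\langle c,x^*\rangle$ on this set. Every maximizer of $\langle c,\cdot\rangle$ over $K_t$ is then optimal, hence not a DH-point. Take such a maximizer $x$ and a DH-point $\hat x\succeq x$. □

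The next lemma keeps all lower level sets away from the whole segment $[\hat x,x]$.

**Lemma 3** *If (∗) and (1) hold, then $G(z)\ge t-\frac L2|z-p|^2$ for all $z\in C$ and $p\in[\hat x,x]$.*

*Proof* By (∗), difference quotients of $g$ converge uniformly, so the gradient $\nabla g$ with respect to $x$ is jointly continuous. Put $d=x-\hat x$. For $y\in M_t(x)$ we have $g(\hat x,y)=g(x,y)$, so $\langle\nabla g(x,y),d\rangle\le0$ by concavity.

Fix $z\in C$ and put $d_\varepsilon=d+\varepsilon(z-x)$, with $\varepsilon>0$ so small that $\langle c,d_\varepsilon\rangle>0$. For small $\lambda>0$ the point $x+\lambda d_\varepsilon$ lies in $C$ but not in $K_t$. It therefore violates a constraint $y_\lambda$, and concavity gives $\langle\nabla g(x,y_\lambda),d_\varepsilon\rangle>0$. A cluster point $y_\varepsilon$ as $\lambda\to0$ belongs to $M_t(x)$ and satisfies
$$0\le-\langle\nabla g(x,y_\varepsilon),d\rangle\le\varepsilon\langle\nabla g(x,y_\varepsilon),z-x\rangle .$$
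Letting $\varepsilon\to0$, we find $y\in M_t(x)$ such that $a=\nabla g(x,y)$ satisfies $\langle a,d\rangle=0$ and $\langle a,z-x\rangle\ge0$.

The affine function $t+\langle a,\cdot-x\rangle$ majorizes $g(\cdot,y)$. It equals $t$ on $[\hat x,x]$, where $g(\cdot,y)\ge t$. Hence $g(p,y)=t$ and $\nabla g(p,y)=a$, and so
$$g(z,y)\ge t+\langle a,z-p\rangle-\tfrac L2|z-p|^2\ge t-\tfrac L2|z-p|^2.\qquad\square$$

**Lemma 4** *Let $n=3$. For almost every $s$ with $K_s\ne\emptyset$ there is a constant $A$ such that*
$$h_t(c)-h_s(c)\le A\sqrt{t-s}\qquad\text{for all }t>s,\ |c|=1.\tag{2}$$

*Proof* Fix $r>\operatorname{diam}C$ and let $V(t)$ be the volume of the $r$-neighborhood of $K_t$. Put $\delta=h_t(c)-h_s(c)\in[0,r]$. Consider the ball of radius $r$ about a point of $K_t$ attaining $h_t(c)$. Its part in $\{\langle c,\cdot\rangle>h_s(c)+r\}$ is a cap of height $\delta$ that misses the $r$-neighborhood of $K_s$. Thus
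$$V(t)-V(s)\ge\pi\delta^2(r-\delta/3)\ge2r\delta^2 .$$
The function $V$ is bounded and monotone, and (2) follows wherever it has a finite derivative. □

The following lemma is due to Ferry [6]. We include a proof.

**Lemma 5** *If $X\subset\mathbb R^2$ is bounded and $\varphi:X\to\mathbb R$ satisfies $|\varphi(a)-\varphi(b)|\le B|a-b|^2$, then $\varphi(X)$ is null.*

*Proof* We may assume that $X$ is a compact subset of the unit square. Divide this square into closed squares of side $\delta$, and each of these into $k^2$ subsquares.

Suppose all subsquares of a square meet $X$. Then any two points of $X$ in it are joined within $X$ by at most $2k$ steps of length at most $\sqrt5\,\delta/k$. Such squares contribute at most $10B/k$ in total to the measure of $\varphi(X)$.

Any other square meeting $X$ contributes at most $2B\delta^2$, and contains a subsquare lying in $X_\delta=\{0<\operatorname{dist}(\cdot,X)\le2\delta\}$. These squares contribute at most $2Bk^2\operatorname{area}(X_\delta)$ in total. Let $\delta\to0$ and then $k\to\infty$. □

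*Proof of Theorem 1* Replacing $C$ by $C\times\{0\}$, we may assume $n=3$. For each $t\in N$ choose $c_t,x_t,\hat x_t$ as in (1), and let $u_t$ be the unit vector along $x_t-\hat x_t$. Put $\kappa=\sqrt{2/L}$.

Up to a null set, $N$ is a countable union of sets $T$ of the following kind. There is an integer $A\ge1$ such that (2) holds for all $s\in T$ and, for all $s,t\in T$,
$$|x_t-\hat x_t|\ge\frac1A,\quad\langle c_t,u_t\rangle\ge\frac1A,\quad|x_t-x_s|\le\theta,\quad|u_t-u_s|\le\theta,$$
where $\theta=\min\{1/(2A),\kappa/(4A^2)\}$. It suffices to show that each such $T$ is null.

Let $u$ be one of the vectors $u_t$, $t\in T$, so that $\langle c_t,u\rangle\ge1/(2A)$ on $T$. For $s<t$ in $T$ write $x_t-x_s=\zeta u+w$ with $w\perp u$. We have $\langle c_t,x_t-x_s\rangle\ge0$, while $\langle c_s,x_t-x_s\rangle\le A\sqrt{t-s}$ by (2). Hence
$$\zeta_-\le2A|w|,\qquad\zeta_+\le2A^2\sqrt{t-s}+2A|w|.$$
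Since $\zeta_+\le\theta$, the point $p=x_t-\zeta_+u_t$ lies in $[\hat x_t,x_t]$. Lemma 3 with $z=x_s$ gives
$$\kappa\sqrt{t-s}\le|p-x_s|\le|w|+\zeta_-+\theta\zeta_+\le(2+2A)|w|+\frac\kappa2\sqrt{t-s}.$$
Thus $t-s\le\text{const}\cdot|w|^2$. So $t$ is a function of the projection of $x_t$ onto the plane $u^\perp$, and this function satisfies the hypothesis of Lemma 5. Hence $T$ is null, and Lemma 2 completes the proof. □

## 4 Smooth constraints — case $n\ge4$

**Theorem 2** *There are a box $C\subset\mathbb R^4$, a compact family of concave quadratic constraints with a common Hessian, and a continuous quasiconcave $f$ such that $E\supset[0,1]$.*

*Proof* We begin with a function of Whitney's type [12], obtained as in [7] from a sum of Cantor sets.

Let $\Gamma\subset[0,1]$ be the Cantor set formed by removing middle fifths. It has $2^{k-1}$ gaps of generation $k$, each of length $l_k=\frac15(\frac25)^{k-1}$. Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
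$$\psi(s)=\sum_{k\ge1}\sum_{o}\tfrac67\,8^{-k}\chi\big((s-o)/l_k\big),$$
where $o$ runs over the left ends of the gaps of generation $k$.

Put $\gamma=\log8/\log\frac52\in(2,3)$, so that $8^{-k}$ is proportional to $l_k^\gamma$. The first and second derivatives of each term vanish outside its own gap, and they tend to zero uniformly as $k\to\infty$. Hence $\psi\in C^2$, $\psi'=0$ on $\Gamma$, and $|\psi''|\le\text{const}\cdot\operatorname{dist}(\cdot,\Gamma)^{\gamma-2}$.

The function $\psi$ rises by $8^{-k}/7$ on each interval remaining after step $k$. So $\psi=\sum e_k8^{-k}$ at the point of $\Gamma$ with binary address $(e_k)$. Consequently $\varphi(\xi)=\psi(\xi_1)+2\psi(\xi_2)+4\psi(\xi_3)$ maps $X=\Gamma^3$ onto $[0,1]$. With $p=\gamma/2>1$ and some $B>0$,
$$|\varphi(\xi)-\varphi(b)|\le B|\xi-b|^{2p}\qquad(b\in X,\ \xi\in\mathbb R^3).\tag{3}$$

*The constraints.* Write $x=(\xi,z)\in\mathbb R^3\times\mathbb R$ and let $C=[-1,2]^3\times[-4,1]$. Put $w=z+|\xi|^2$, fix $A>2^pB$, and consider the convex $C^1$ function $\Psi(x)=Aw_+^p$. Let $\mathcal T$ be the compact set of affine functions tangent to $\Psi$ at points of $C$. Take $H>\sup\|\nabla^2\varphi\|$ and $D=[-1,2]^3\times\mathcal T$, and define
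$$g(x,(b,\ell))=\varphi(b)+\langle\nabla\varphi(b),\xi-b\rangle-H|\xi-b|^2+\ell(x).$$
On $C$ we have $G(x)=\varphi(\xi)+\Psi(x)$. The maximum is attained only when $b=\xi$ and $\ell$ is the tangent at $x$.

For $b\in X$, consider the interior point $x_b=(b,-|b|^2)$ and the boundary point $(b,-4)$. Both are feasible at level $\varphi(b)$, with the same active set $\{(b,0)\}$. Thus $x_b$ is not a DH-point at this level.

*The objective.* Let $f=-F$, where
$$F(x)=\max_{b\in X}\big[\varphi(b)-A(|\xi-b|^2-w)_+^p\big].$$
Since $|\xi-b|^2-w$ is affine in $x$, the function $F$ is continuous and quasiconvex. With $r=|\xi-b|^2$ we have $r^p\le2^p\big(w_+^p+(r-w)_+^p\big)$. So (3) gives, on $C$,
$$\varphi(b)-A(r-w)_+^p\le G(x)-(A-2^pB)\big(w_+^p+(r-w)_+^p\big).$$
The last bracket vanishes only when $r=w=0$, that is, at $x=x_b$. Hence $F\le G$ on $C$, with equality exactly at the points $x_b$.

For $t\in[0,1]$, the optimal solutions of $(P_t)$ are therefore the points $x_b$ with $\varphi(b)=t$. None of them is a DH-point. □

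*Remark 2* The function $\varphi$ is, on a cube in $\mathbb R^3$, a maximum of concave quadratics satisfying (∗), and every $t\in[0,1]$ is a critical value of it. So Theorem 1 covers problems in which the Mangasarian–Fromovitz condition fails at every level of an interval.

*Remark 3* The Hessian in Theorem 2 has a one-dimensional kernel, and it cannot be made definite. In fact, strictly concave constraints give $E=\emptyset$ in every dimension.

To see this, take an optimal extreme point $x$ of $K_t$ and suppose that $\hat x\succeq x$, $\hat x\ne x$. The open set $W=\{y\mid g(\frac{x+\hat x}2,y)>t\}$ contains $M_t(x)$. We have $g(x^\lambda,\cdot)\le t$ on $W$ by concavity, and on $D\setminus W$ for small $\lambda$ by compactness. Thus $x^\lambda\in K_t$, which contradicts extremality.

## 5 Nonsmooth constraints — case $n\ge2$

**Theorem 3** *There are a rectangle $C\subset\mathbb R^2$, a compact metric space $D$, a continuous $g$ that is concave in $x$, and a continuous quasiconcave $f$ such that $E\supset[0,1]$.*

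We need an ordered family of points with two lines through each. One line has all earlier points below it, and the other passes between the earlier points without meeting them.

Configurations of the second kind go back to Nikodym [9]. The idea of iterating a finite configuration by affine maps is taken from Logunov and Zakharov [8]; see [10] for the sharp separation exponent. The additional difficulty here is to obtain both kinds of lines together, with separation controlled by a parameter that fills an interval.

Write $x=(\xi,z)$ and $Q=[-1,1]^2$. Given a point $x_a=(\xi_a,z_a)$ and numbers $v_a,p_a$, put
$$\ell_a(x)=z-z_a-p_a(\xi-\xi_a),\qquad\mu_a(x)=\xi-\xi_a-v_a(z-z_a).$$

**Lemma 6** *There are a compact metric space $\Omega$ with a linear order, a continuous nondecreasing surjection $\tau:\Omega\to[0,1]$, continuous maps $a\mapsto x_a\in Q$ and $a\mapsto v_a,p_a\in[-0.01,0.01]$, and a constant $\Lambda\ge1$ such that, for $a<b$:*

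*(i) $\mu_b(x_a)\ne0$ and $\tau(b)-\tau(a)\le\frac\Lambda2|\mu_b(x_a)|$;*

*(ii) $\ell_b(x_a)<0$, and $\tau(b)-\tau(a)=o(|\ell_b(x_a)|)$ uniformly as $\ell_b(x_a)\to0$.*

*Proof* *Step 1: the maps.* Put
$$m=3\cdot10^5,\quad\alpha=0.45/m,\quad\beta=0.01,\quad P_k=m^{-4^k},\quad R_k=P_k^{-2}\qquad(k\ge1).$$
When $k$ is fixed we write $P,R$ for $P_k,R_k$.

A *digit* of generation $k$ is a triple of integers $d=(e,r,i)$ with $e\in\{0,1\}$, $1\le r\le R$, $|i|<m$ and $3\nmid i$. There are $n_k=8mR/3$ digits, which we order lexicographically. Let $\epsilon_i=\pm1$ be congruent to $i$ modulo $3$, and put $v_d=e\epsilon_i/m$. Define
$$B_r(x)=\frac{(2r-1-R)(1,1)+\frac56x}{R},\qquad A_{e,i}(\xi,z)=\Big(\frac im+\alpha\xi+\beta v_dz,\ e-\frac12+\beta z\Big).$$
Let $\xi_d$ be the first coordinate of $A_{e,i}B_r(0)$, and put
$$N_d(\xi,w)=\big(\xi,\ w-P\xi^2+P(\xi-\xi_d)^2\big),\qquad\Phi_d=N_dA_{e,i}B_r .$$

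The sets $A_{e,i}(Q)$ are thin strips in two rows, and the upper strips point at gaps in the lower row. The maps $B_r$ select short pieces of each strip. The affine maps $N_d$ bend the arrangement along a parabola. Every $(\xi,w)\in A_{e,i}B_r(Q)$ satisfies
$$|\xi-i/m|\le0.46/m,\qquad|w-e+\tfrac12|\le0.01,\qquad|\xi-\xi_d|\le1/R.\tag{4}$$
In particular $\Phi_d(Q)\subset Q$.

Put $q=-2P\xi_d$. The map $\Phi_d$ takes the directions $(v',1)$ and $(1,p')$ to the directions $(v,1)$ and $(1,p)$, where
$$v=\frac{s}{1+qs},\quad s=v_d+\frac\alpha\beta v',\qquad p=q+\frac{\beta p'}{\alpha+\beta v_dp'}.$$
If $|v'|\le2/m$ and $|p'|\le3P_{k+1}=3P^4$, then
$$|v-v_d|\le0.001/m,\qquad|p-q|\le m|p'|\le P/R.\tag{5}$$
So each digit of generation $k$ maps $\Sigma_{k+1}$ into $\Sigma_k$, where
$$\Sigma_k=Q\times[-2/m,2/m]\times[-3P_k,3P_k].$$
On the three factors this map has Lipschitz constants at most $\frac12$, $\frac12$ and $m$.

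Let $\Omega$ be the space of digit sequences $a=(d_1,d_2,\dots)$, with the product topology and the lexicographic order. Since $m^jP_j\to0$, the nested images of $\Sigma_j$ in $\Sigma_k$ shrink, uniformly in $a$, to a single point $(x_a^k,v_a^k,p_a^k)$. This point depends continuously on $a$. Denote the corresponding affine functions by $\ell_a^k,\mu_a^k$.

Numbering the digits of generation $j$ from $0$ to $n_j-1$, put
$$\tau^k(a)=\sum_{j\ge k}\frac{\operatorname{number}(d_j)}{n_k\cdots n_j}.$$
The objects of the lemma are those with $k=1$. Clearly $\tau=\tau^1$ is continuous, nondecreasing and onto $[0,1]$.

*Step 2: one generation.* Let $a<b$ first differ in generation $k$, with digits $d'=(e',r',i')$ and $d=(e,r,i)$ respectively. Write
$$x_b^k=(\xi,z)=N_d(\xi,w),\qquad x_a^k=(\xi',z')=N_{d'}(\xi',w'),\qquad v=v_b^k,\quad p=p_b^k.$$
Put $\Delta\xi=\xi-\xi'$, and similarly for $z$ and $w$. Put also $\Delta\tau=\tau^k(b)-\tau^k(a)\le1$. If $e=e'$, then $j=r-r'\ge0$ and $\Delta\tau\le(j+1)/(2R)$. We claim that
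$$\mu_b^k(x_a^k)\neq0,\qquad\Delta\tau\le20m\,|\mu_b^k(x_a^k)|,\tag{6}$$
$$-\ell_b^k(x_a^k)\ge\frac1{400}\max\{\Delta\tau,\ 1/R\}.\tag{7}$$

For (6), note that $|\mu_b^k(x_a^k)|=|\Delta\xi-v\Delta z|$ and $|\Delta z-\Delta w|\le2P|\Delta\xi|+P/R^2$. We use (4) and (5) in three cases.

- *$e=1$, $e'=0$.* Here $|\Delta w-1|\le0.02$, so $\xi-v\Delta z$ is within $0.49/m$ of $(i-\epsilon_i)/m$. The number $\xi'$ is within $0.46/m$ of $i'/m$. Since $3$ divides $i-\epsilon_i$ but not $i'$, we get $|\Delta\xi-v\Delta z|\ge0.05/m$.

- *$e=e'$, $i\ne i'$.* Here $|\Delta\xi|\ge0.08/m$ and $|v\Delta z|\le0.03/m$, which gives the same bound.

- *$e=e'$, $i=i'$.* Now $j\ge1$. We have $\Delta\xi=\alpha\delta_1+\beta v_d\delta_2$ and $\Delta w=\beta\delta_2$, where $\delta_1,\delta_2\in[j/(3R),4j/R]$. Hence
$$\Delta\xi-v\Delta z=\alpha\delta_1-(v-v_d)\beta\delta_2-v(\Delta z-\Delta w)\ge\frac{0.1\,j}{mR},$$
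while $\Delta\tau\le j/R$.

For (7), note that $|p+2P\xi|\le3P/R$ by (4) and (5). Therefore
$$-\ell_b^k(x_a^k)=\Delta z-p\Delta\xi\ge\Delta w+P(\Delta\xi)^2-7P/R.$$
If $e\ne e'$, the right side exceeds $0.9$. If $e=e'$ and $j\ge1$, then $\Delta w\ge\beta j/(3R)$, and the right side is at least $j/(400R)$. If $e=e'$ and $j=0$, then $i\ne i'$. In this case $|\Delta w|\le0.02/R$ and $P(\Delta\xi)^2\ge P(0.08/m)^2\ge P^2=1/R$, so the right side is at least $0.9/R$. This proves (7).

*Step 3: return to the first generation.* Let $d$ now be the common digit of $a$ and $b$ in a generation $l<k$. The affine functions $\mu_b^l\circ\Phi_d$ and $\mu_b^{l+1}$ vanish on the same line, so they are proportional. The same holds for $\ell$. Comparing coefficients gives
$$\mu_b^l\circ\Phi_d=\frac{5\alpha}{6R_l}(1-qv_b^l)\,\mu_b^{l+1},\qquad\ell_b^l\circ\Phi_d=\frac{5\beta}{6R_l}\big(1+(q-p_b^l)v_d\big)\,\ell_b^{l+1}.$$
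Both parentheses are at least $1-P_l$, and $\prod_l(1-P_l)\ge\frac12$. Moreover
$$\frac{5\alpha}{6R_l}=\frac1{n_l},\qquad\frac{5\beta}{6R_l}\ge\frac2{n_l},\qquad\tau(b)-\tau(a)=\frac{\Delta\tau}{n_1\cdots n_{k-1}}.$$
So (6) yields (i) with $\Lambda=80m$. From (7) we obtain $\ell_b(x_a)<0$ and
$$\tau(b)-\tau(a)\le1600\cdot2^{-k}|\ell_b(x_a)|.$$
For each fixed $k$, (7) also bounds $|\ell_b(x_a)|$ away from zero. Thus $\ell_b(x_a)\to0$ forces $k\to\infty$, and (ii) follows. □

*Proof of Theorem 3* Let $C=[-2,2]\times[-20,2]$. Let $\hat x_a\in C$ be the point of the line $\mu_a=0$ with second coordinate $\tau(a)-20$, and put $\sigma_a=[\hat x_a,x_a]$.

By (ii) there is a continuous nondecreasing $\rho:[0,\infty)\to[0,\infty)$ with $\rho(r)=o(r)$ at $0$, with $\rho(1)>1$, and with
$$\tau(b)-\tau(a)\le\rho(|\ell_b(x_a)|/2)\qquad(a<b).\tag{8}$$
The functions $\ell_a,\mu_a$ are $2$-Lipschitz. It follows that, for all $a,b$ and $x\in\{x_b,\hat x_b\}$,
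$$\tau(a)-\tau(b)\le\min\{\rho(|x-x_a|),\ \Lambda\operatorname{dist}(x,\sigma_a)\}.\tag{9}$$
For $x=x_b$ this comes from (i) and (8). For $x=\hat x_b$ it comes from comparing second coordinates.

Also $x_b\notin\sigma_a$ when $a\ne b$. For $b<a$ this follows from (i). For $a<b$, the function $\ell_b$ is negative at $x_a$ and decreases along $\sigma_a$ towards $\hat x_a$, whereas $\ell_b(x_b)=0$.

*The objective.* Let $f=-F$, where
$$F(x)=\max_{b\in\Omega}\big[\tau(b)-\rho(\ell_b(x)_-)\big].$$
This function is continuous and quasiconvex. We claim that
$$F(x)\le\tau(a)+\rho(2|x-x_a|)\qquad\text{for all }x,a.\tag{10}$$
Only the terms with $b>a$ need checking. Put $\delta=|\ell_b(x_a)|/2$. If $2|x-x_a|\le\delta$, then $\ell_b(x)_-\ge\delta$, and the term is at most $\tau(a)$ by (8). Otherwise it is at most $\tau(b)\le\tau(a)+\rho(2|x-x_a|)$. This proves (10), and in particular $F(x_a)=\tau(a)$.

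Let $U=[-2,2]\times[-3,2]$. On $C\setminus U$ all $\ell_b\le-1$, so $F<0$ there.

*The constraints.* The quantity $\sup_{s>0}\min\{\rho(s),2\Lambda r\}/s$ is finite and nondecreasing in $r$. It tends to $0$ with $r$, as one sees by splitting at $s=\sqrt r$. So there is a continuous $\eta$ on $[0,5]$ with $\eta(0)=0$ such that, for $0<r\le5$ and $s>0$,
$$\rho(2r)<\eta(r)\,r/2,\qquad\min\{\rho(s),2\Lambda r\}<\eta(r)\,s/4.\tag{11}$$

Let $Z=\{x_a\mid a\in\Omega\}$, and let $D_1$ be the compact set of pairs $(u,a)\in U\times\Omega$ with $|u-x_a|=\operatorname{dist}(u,Z)$. For such a pair put $r=|u-x_a|\le5$. Let $D$ be the disjoint union of $D_1$ and $\Omega$, and define
$$g(x,(u,a))=\tau(a)+\eta(r)\Big(\frac r2-|x-u|\Big)-2\Lambda\big(\operatorname{dist}(x,\sigma_a)-r\big)_+,$$
$$g(x,a)=\tau(a)-2\Lambda|x-\hat x_a|.$$
Then $g$ is continuous, and concave in $x$.

*The points $x_b$ are not DH-points.* We evaluate the constraints at $x\in\{x_b,\hat x_b\}$.

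- *Pairs $(u,a)$ with $r>0$.* We have $|x-u|\ge r$. With $s=2|x-u|\ge|x-x_a|$, the middle term of $g$ is at most $-\eta(r)s/4<0$. If $\operatorname{dist}(x,\sigma_a)\ge2r$, the last term is at most $-\Lambda\operatorname{dist}(x,\sigma_a)\le\tau(b)-\tau(a)$. Otherwise (9) and (11) give $\tau(a)-\tau(b)<\eta(r)s/4$. In both cases $g<\tau(b)$.

- *Pairs $(x_a,a)$.* By (9),
$$g=\tau(a)-2\Lambda\operatorname{dist}(x,\sigma_a)\le\tau(b)-\Lambda\operatorname{dist}(x,\sigma_a).$$
For $a\neq b$ we thus have $g<\tau(b)$ at $x_b$. For $a=b$ we have $g=\tau(b)$ at both points.

- *Indices $a\in\Omega$.* By (9), $g\le\tau(b)-\Lambda|x-\hat x_a|$. So $g<\tau(b)$ at $x_b$, while $g(\hat x_b,b)=\tau(b)$.

At the level $t=\tau(b)$ both points are therefore feasible, and
$$M_t(x_b)=\{(x_b,b)\}\subsetneq M_t(\hat x_b).$$
As $x_b$ is interior to $C$, it is not a DH-point.

*There are no other optimal solutions.* Let $t\in[0,1]$. Some $b$ has $\tau(b)=t$, so every optimal solution $u$ of $(P_t)$ satisfies $F(u)\ge t\ge0$. Hence $u\in U$, and we may choose $a$ with $(u,a)\in D_1$. If $r>0$, then (10) and (11) give
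$$G(u)\ge\tau(a)+\eta(r)r/2>F(u)\ge t,$$
which is impossible. So $u=x_a$, and $t\le F(x_a)=\tau(a)=G(x_a)\le t$. Thus $\tau(a)=t$ and $u$ is not a DH-point. □

## 6 Conclusion

For finitely many concave constraints, the DH-property of an optimal solution follows from extremality [11]. For a compact family this link breaks, and a generic right-hand side restores the DH-property only in part. With a concave objective and concave constraints it does so in every dimension. With a quasiconcave objective it does so exactly up to dimension three under (∗), and only in dimension one for arbitrary concave constraints.

The range between Theorems 1 and 3 is left open. Suppose that $n=2$ or $n=3$, and that the gradients of the concave constraints are uniformly Hölder continuous. For which exponents must $E$ be null for every continuous quasiconcave objective?
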